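# Deterministic User Selection Without Estimation: A Near-Quadratic Lower Bound for Hybrid Split and Federated Learning at Constant Learning Rates

Claude

*Autonomous unpublished manuscript*

***Abstract*—In hybrid split and federated learning (HSFL), a base station (BS) selects $K$ of $N$ users (UEs) per round and averages their models. Selecting the largest updates requires an estimation phase in which every UE trains. Bandit rules try to obtain the same benefit from past observations alone. We bound what any deterministic rule of this kind can achieve. Let $M=N/K$, and let $\alpha=1-(1-\eta\ell)^\tau$ measure the training done by $\tau$ local gradient steps of size $\eta\le1/\ell$. Suppose that $\alpha M\ge10^4\ln N$. For every deterministic adaptive rule, we construct $\ell$-smooth convex losses, with a common minimizer and global condition number 2, on which the global model needs $\Omega(\alpha M^2\ln(1/\varepsilon)/\ln N)$ rounds to reach relative error $\varepsilon\le1/9$. The dimension is linear in the number of rounds, and the number of split training UEs is arbitrary. On the same losses, random selection and largest-update selection need $O(\ln(1/\varepsilon)/\alpha)$ rounds if at least half of the selected UEs use federated training. For $\eta\tau\ell=O(1)$, round robin matches the lower bound within a factor $O(\ln N)$. As a special case, deterministic adaptive orders of projections onto $N$ convex sets are $\Omega(N^2/\ln N)$ times slower than random order in the worst case.**

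***Index Terms*—Federated learning (FL), Lower bound, Multi-arm bandit (MAB), Projections onto convex sets, Split learning (SL), User (UE) selection**

## I. INTRODUCTION

A wireless network that trains a model over many devices can serve only a few of them in each round. When each device observes only part of the environment, as an aerial UE does, no single device determines the model. The order in which the BS serves the devices then affects the speed of learning.

Liu, Deng and Mahmoodi [1] studied this situation for HSFL, which combines FL [2] with SL [3]. Some selected UEs train in parallel, the others train one after another with the BS, and all resulting models are averaged. Their convergence analysis assumes uniformly random selection, but the selection schemes that they propose are different. They start from the best 2-norm (BN2) scheme of [4], which asks every UE for its current update norm and selects the largest. To remove this estimation phase, they follow [5] and rank the UEs by a discounted upper confidence bound built from past update norms and channel qualities. In their experiments, the resulting MAB-BC-BN2 scheme is about as accurate as BN2. This raises the question of whether some better index could be guaranteed to keep up with BN2, or at least with random selection.

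Existing theory gives only part of the answer. The bounds for split and sequential FL in [6], [7] concern random participation or random orders. Sun and Ye [8] proved that cyclic coordinate descent and cyclic projections can be slower than their randomized versions by a factor quadratic in the number of components. They asked whether a large gap holds for all deterministic variants of coordinate descent. The quadratic gap was extended to two symmetrized orders in [9]. For arbitrary deterministic algorithms, Woodworth and Srebro [10] proved a lower bound that is linear in the number of components, and this is tight when the update is unrestricted. To our knowledge, quadratic bounds have thus been limited to particular orders, while bounds covering adaptive rules have been linear.

We show that, with local training and averaging, a nearly quadratic bound holds for all deterministic adaptive rules. Our results concern smooth convex losses with a common minimizer and a strongly convex average.

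1) If $\alpha M\ge10^4\ln N$, every deterministic rule without an estimation phase needs $\Omega(\alpha M^2\ln(1/\varepsilon)/\ln N)$ rounds on some task of condition number 2. The rule may remember all past gradients and may choose the split training UEs and their order. This answers the analogue of the question in [8] for projections onto general convex sets.

2) For $\eta\tau\ell=O(1)$, the bound is tight up to $O(\ln N)$. In this range, no deterministic index improves the worst case of round robin by more than a logarithmic factor.

3) Randomness of bounded total entropy, such as the random first round in [1], changes the lower bound on the expected error only by a factor independent of the number of rounds.

Section II gives the model. Section III constructs the hard task and states the lower bound. Section IV treats specific selection schemes, Section V compares them, and Section VI concludes. The main proofs are in the appendices.

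## II. SYSTEM MODEL AND PROBLEM FORMULATION

A BS serves $N\ge2$ UEs with equally sized datasets. It selects $K$ of them in each round, and all their uploads succeed. We write $M=N/K$ and $z_+=\max\{z,0\}$.

### A. Problem Formulation

UE $n$ has a loss $L_n:\mathbb R^d\to\mathbb R$ and computes exact gradients. The BS minimizes $L=\frac1N\sum_nL_n$.

**Assumption 1.** Every $L_n$ is convex and $\ell$-smooth.

**Assumption 2.** $L$ is $\mu$-strongly convex. We write $\kappa=\ell/\mu$.

**Assumption 3.** The minimizer $\omega^*$ of $L$ minimizes every $L_n$.

The analysis in [1] takes every $L_n$ to be strongly convex and allows different minimizers. Our assumptions instead describe consistent data of which each UE sees only a part. They exclude selection bias as a cause of slow learning. The *relative error* after $t$ rounds is $\|\omega_t-\omega^*\|^2/\|\omega_0-\omega^*\|^2$, where $\omega_t$ is the global model.

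### B. The HSFL Preliminaries

Fix $\eta\in(0,1/\ell]$ and an integer $\tau\ge1$, and put
$$\alpha=1-(1-\eta\ell)^\tau. \tag{1}$$
In round $t=0,1,\dots$, the selected set $\mathcal K_t$ contains $K_F$ federated training UEs and $K_S$ split training UEs.

*1) Federated Training:* UE $n$ starts at $\omega_t$ and takes $\tau$ steps $x\leftarrow x-\eta\nabla L_n(x)$, ending at $y_n$.

*2) Split Training:* The split training UEs form a chain. The first starts at $\omega_t$, and each later one starts where its predecessor ended. Each takes $\tau$ steps and ends at its own $y_n$. For $\tau=1$, this is [1, Eq. (10)].

*3) Model Aggregation:* The BS sets
$$\omega_{t+1}=\frac1K\sum_{n\in\mathcal K_t}y_n. \tag{2}$$

Our lower bound holds for a wider class of rounds. We call a round *admissible* if it uses (2) and each $y_n$ is obtained from $\omega_t$ by finitely many gradient steps on losses of selected UEs. The step sizes must lie in $[\eta,1/\ell]$, and at least $\tau$ of the steps must use $L_n$.

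### C. UE Selection

A *deterministic rule without estimation* chooses $\mathcal K_t$ and the organization of round $t$ as a function of $\omega_0$, the known parameters, and the points, loss values and gradients computed in earlier rounds. It may also use a fixed sequence of channel states. Its memory and computation are unlimited.

## III. A HARD LEARNING TASK FOR DETERMINISTIC SELECTION

### A. Construction Procedure

Projecting a unit vector onto $m$ half-planes whose boundaries turn by $\pi/(2m)$ each time rotates it through a right angle and shortens it by only $O(1/m)$. This device is familiar from counterexamples for alternating projections [11], [12]. We use it to make the selected UEs move the error into a new coordinate. As in [10], we build the losses while simulating the rule, and give the terms that would make progress to UEs that were not selected in time.

These two ideas suffice against round robin, but an adaptive rule has a defense. A UE that has reported no gradient along the current error cannot later be made to rotate it. The rule can therefore reselect all recent UEs after every small batch of new ones. They then see the target coordinate before the rotation ends, and the supply of usable UEs runs out.

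To overcome this, we divide the error into orthogonal pieces and rotate only as much as the supply of new UEs allows. That supply is not known in advance, so we adjust the size of the rotated piece by doubling and halving.

*1) Parameters:* Assume that
$$\alpha M\ge10^4\ln N. \tag{3}$$
Let $B=\lfloor M/4\rfloor$, and let $\theta$ be the integer power of two with
$$\frac{600\ln N}{\alpha M}\le\theta<\frac{1200\ln N}{\alpha M}. \tag{4}$$
Then $N\ge M\ge\alpha M>6000$, $B\ge M/5$ and $1/N\le\theta<1/8$.

*Frame* $j\ge1$ consists of rounds $(j-1)B,\dots,jB-1$, and frame 0 is empty. A UE is *$j$-new* if it has taken part in no completed round of frame $j$ or of a later frame.

*2) Losses:* All losses are initially zero, and $\omega_0=e_1$ is the first coordinate vector. We add terms of two types:

- a *hinge* $\frac\ell2\langle a,x\rangle_+^2$, with a unit direction $a$;
- a *square* $\frac\ell2x_i^2$, with direction $e_i$.

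Initially only coordinate 1 is open. To *open* $e$ means to take an unused coordinate and call its unit vector $e$. During the simulation, terms involve only opened coordinates. All computed points therefore vanish on the unopened ones.

*3) Certificates:* Let $\mathcal C$ be the convex cone on which all terms added so far vanish. A *certificate* is a vector $p$ such that, at the current global model $\omega$,
$$p\in\mathcal C,\qquad\langle\omega,p\rangle\ge\|p\|^2. \tag{5}$$
Its *mass* $\|p\|^2$ is a lower bound on $\|\omega\|^2$. Sums of orthogonal certificates are certificates, and so are their multiples by factors in $[0,1]$.

*4) Reservoirs:* Certificates are kept in *reservoirs*. A reservoir has a vector $p$ of mass $W=\|p\|^2$, an initial mass $W^\circ$, and a fraction $f$, which is a power of two in $[2\theta,1]$. Reservoir 0 starts with $p=e_1$ and $f=1$, and owns coordinate 1.

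A reservoir rotates part of $p$ onto a new coordinate in a *transfer*, and then *delivers* the result. The values $p,W,f$ stay fixed during a transfer. Everything delivered in frame $j$ goes to reservoir $j$, which is formed when that frame ends. A reservoir owns the coordinates that it receives or opens, except those that it has delivered.

To *close* reservoir $j$, we give the square of each coordinate that it owns to every $j$-new UE, and then remove the reservoir.

### B. Construction Algorithm

For orthonormal vectors $u,e$ and $0\le\phi\le\pi/2$, write
$$u_\phi=u\cos\phi+e\sin\phi,\qquad a_\phi=u\sin\phi-e\cos\phi. \tag{6}$$

---

**Algorithm 1** Construction of the losses in round $t$

The rule first announces $\mathcal K_t$. Each reservoir $j$ performs Steps 1, 2 and 4 with its own variables. Let $k$ be the number of $j$-new UEs in $\mathcal K_t$.

1. If no transfer is running:
   - *Start.* If $W>W^\circ/N^3$, open $e'$ and $e$, and start a transfer with
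   $$p'=fp+\sqrt{f(1-f)W}\,e',\qquad p''=p-p',$$
   $$u=p'/\|p'\|,\qquad\phi=0,\qquad V=\sqrt{fW},\qquad\lambda=\theta/(4f).$$
   - *Exit.* If $W\le W^\circ/N^3$ and $k\ge1$, open $e$, put $u=p/\|p\|$, and give the hinge $a_{\pi/4}$ to those $k$ UEs.
2. If a transfer is running, including one just started, set
$$\Delta=\min\Big\{\frac{\lambda\alpha k}{2K},\frac\pi2-\phi\Big\},\qquad\phi\leftarrow\phi+\Delta,\qquad V\leftarrow V(\cos\Delta-\lambda\sin\Delta).$$
Give the hinge $a_\phi$ to those $k$ UEs.
3. Execute round $t$ with the current losses.
4. Apply whichever case holds, if any:
   - *Exit.* An exiting reservoir delivers $(\sqrt W/N)e$ and is closed.
   - *Completion.* A transfer with $\phi=\pi/2$ ends and delivers $\sqrt{(f-\theta)W}\,e$. If $f=1$, close the reservoir. Otherwise set $p\leftarrow p''$ and $f\leftarrow2f$.
   - *Abort.* A transfer with $\phi<\pi/2$ ends if the frame is over. Replace $p$ by $p''+Vu_\phi$, rescaled to mass $(1-\theta)W$, and set $f\leftarrow\max\{f/2,2\theta\}$.
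5. If frame $i$ is over and something was delivered in it, form reservoir $i$. Its vector $p$ is the sum of the delivered vectors, and $f=1$.

---

For a horizon $T$, we run $\lceil T/B\rceil$ frames. We then close all remaining reservoirs and give the squares of all unopened coordinates to every UE.

### C. Convergence Analysis

**Theorem 1.** *Let $N\ge2$, let (3) hold, and let $T\ge1$ and $d\ge T+M$. For every deterministic rule without estimation that uses admissible rounds, there are losses on $\mathbb R^d$ and a point $\omega_0\ne\omega^*$ such that Assumptions 1–3 hold with $\kappa=2$ and*
$$\|\omega_t-\omega^*\|^2\ge\frac13\exp\Big(-\frac{Ct\ln N}{\alpha M^2}\Big)\|\omega_0-\omega^*\|^2\qquad(0\le t\le T), \tag{7}$$
*where $C=3\cdot10^4$. Each loss has the form $L_n=\frac\ell2\operatorname{dist}(\cdot,\mathcal C_n)^2$ for a polyhedral cone $\mathcal C_n$.*

*Proof.* See Appendix A. ∎

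The bound does not depend on $K_S$, so adding split training UEs does not remove it. Since $\kappa=2$, it also holds for $L(\omega_t)-L(\omega^*)$ relative to its initial value, with $1/6$ in place of $1/3$.

**Corollary 1.** *Let $N\ge2$, $N\ge10^4\ln N$ and $T\ge1$. Consider any deterministic rule that chooses the next projection from the results of earlier ones. There are polyhedral cones $\mathcal C_1,\dots,\mathcal C_N\subset\mathbb R^{T+N}$ with intersection $\{0\}$, and a unit starting vector, such that its iterates satisfy*
$$\|\omega_t\|^2\ge\tfrac13\exp(-Ct\ln N/N^2)\qquad(t\le T).$$
*Projection onto a uniformly random one of these cones at least halves the squared norm of every vector in expectation.*

*Proof.* Take $K=\tau=1$ and $\eta=1/\ell$ in Theorem 1, so that a gradient step is a projection. Strong convexity gives $\frac1N\sum_n\operatorname{dist}(x,\mathcal C_n)^2\ge\|x\|^2/2$. Projection onto $\mathcal C_n$ lowers $\|x\|^2$ by $\operatorname{dist}(x,\mathcal C_n)^2$. ∎

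## IV. USER SELECTION

### A. Random, Round-Robin and BN2 Selection

The following upper bounds show how sharp Theorem 1 is. They adapt standard arguments for cyclic and random projections [13], [14]. Put $s=\eta\tau\ell$ and
$$\chi=\begin{cases}2\ln(1+s),&K_S=0,\\ \max\{1,2\ln(1+s)\},&K_S>0.\end{cases}$$

**Theorem 2.** *Let Assumptions 1–3 hold, and run HSFL with fixed $\eta$, $\tau$ and $K_F\ge K/2$.*

*(a) If, given the past, each UE is selected for federated training with probability $K_F/N$, then the expected relative error after $t$ rounds is at most $(1-\alpha/(4\kappa))^t$.*

*(b) If $K_F$ divides $N$ and the federated training set cycles through a partition of the UEs, then relative error $\varepsilon\le1/2$ is reached in $O\big(\kappa(\alpha^{-1}+\chi M^2)\ln(1/\varepsilon)\big)$ rounds.*

*(c) On the losses of Theorem 1, BN2 has relative error at most $(1-\alpha/16)^t$. Here BN2 selects the $K$ UEs whose federated updates from $\omega_t$ have the largest norms.*

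*Proof.* See Appendix B. ∎

Let $T^*(\varepsilon)$ be the least number of rounds in which a deterministic rule without estimation guarantees relative error $\varepsilon$ on all tasks satisfying Assumptions 1–3 with $\kappa=2$, in every dimension.

**Corollary 2.** *If (3) holds, $K$ divides $N$, $s=O(1)$ and $\varepsilon\le1/9$, then*
$$\Omega\Big(\frac{\alpha M^2}{\ln N}\ln\frac1\varepsilon\Big)\le T^*(\varepsilon)\le O\Big(\alpha M^2\ln\frac1\varepsilon\Big).$$

*Proof.* The lower bound follows from (7) and $\ln\frac1{3\varepsilon}\ge\frac12\ln\frac1\varepsilon$. For the upper bound, use Theorem 2(b) with $K_S=0$. We have $\chi=O(\alpha)$ because $\alpha\ge1-e^{-s}$, and $\alpha^{-1}\le\alpha M^2$ by (3). ∎

When $s=\Theta(1)$, Theorem 2(b) gives the same upper bound with up to $K/2$ split training UEs.

### B. MAB-based UE Selection

The MAB schemes of [1] draw the first round at random and then select the largest indices. The next result accounts for such randomness.

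**Corollary 3.** *In the setting of Theorem 1, suppose that the rule is deterministic given a discrete random variable $Z$. Let $Z$ have an entropy of $H$ bits and a law that does not depend on the losses. Then on some task with $\kappa=2$, the expected relative error after $T$ rounds is at least*
$$\frac{2^{-H}}3\exp\Big(-\frac{CT\ln N}{\alpha M^2}\Big).$$

*Proof.* Some value of $Z$ has probability at least $2^{-H}$. Apply Theorem 1 to the rule with that value. ∎

Consider MAB-BC, MAB-BN2 or MAB-BC-BN2 with exact gradients and deterministic tie-breaking and role assignment. Assume fixed channel states, as given by the mean path-loss model in [1, Eq. (2)]. Then $Z$ is the ordered initial selection, so $H\le K\log_2N$ for every $T$. The exponent in (7) therefore applies for every discount factor, balance factor and exploration weight.

Fresh fading or mini-batch noise can make $H$ grow with $T$. Corollary 3 does not exclude faster learning in that case.

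## V. PERFORMANCE COMPARISONS

Table I compares the proved bounds. We report no experiments.

**TABLE I.** Rounds divided by $\ln(1/\varepsilon)$, under (3), for $\kappa=2$, $s=\Theta(1)$ and $K_F\ge K/2$

| Selection scheme | Estimation phase | Bound |
|---|---|---|
| BN2, on the tasks of Theorem 1 | Yes | $O(1)$ |
| Uniformly random, on every task | No | $O(1)$ |
| Round robin, on every task | No | $O(N^2/K^2)$ |
| Any deterministic adaptive rule, on some task | No | $\Omega(N^2/(K^2\ln N))$ |

The lower bound describes worst-case scaling. Its constants are far too large to constrain the networks of at most 200 UEs simulated in [1]. It also uses one-sided losses, so it says nothing about quadratic losses.

Its dependence on the amount of local training is essential. By Theorem 2(b), round robin with $K_S=0$ and $s=1/M$ needs only $O(\kappa M\ln(1/\varepsilon))$ rounds. Theorem 1 shows that, under the aggregation (2), a deterministic rule without estimation can attain this linear dependence on $M$ only if $\alpha=O(\ln N/M)$.

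## VI. CONCLUSION

We studied how far UE selection without an estimation phase can be improved in HSFL. For well-conditioned smooth convex tasks with a common minimizer, $\eta\tau\ell=\Theta(1)$, and $N/K$ above a large multiple of $\ln N$, the best deterministic rule has worst-case round complexity $(N/K)^2\ln(1/\varepsilon)$, up to a factor $O(\ln N)$. Random selection removes the dependence on $N/K$. The remaining logarithmic factor and the joint dependence on $\kappa$ and $N/K$ are not determined here.

## APPENDIX A

We prove Theorem 1 through five lemmas. The first two show that Algorithm 1 defines a valid task. The next two justify the certificates, and the last bounds their mass.

At the start of a transfer, $e'\perp p$, so
$$\|p'\|^2=fW,\qquad\|p''\|^2=(1-f)W,\qquad p'\perp p''. \tag{8}$$

**Lemma 1.** *When reservoir $j$ is closed, at least $N/2$ UEs are $j$-new. At most $T+M$ coordinates are opened in total.*

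*Proof.* Let $f_1=1,f_2,\dots,f_r$ be the fractions of the transfers that the reservoir starts, and let $W_1,\dots,W_r$ be its masses at those times. If $r\ge1$, then $W_r>W_1/N^3$. For $i<r$,
$$f_{i+1}\le\frac{f_i}2+\frac32\ln\frac{W_i}{W_{i+1}}.$$
After a completion, this holds because $f_{i+1}=2f_i$ and $W_{i+1}=(1-f_i)W_i$. After an abort, it holds because $f_{i+1}\le f_i/2+\theta$ and $W_{i+1}=(1-\theta)W_i$. Summing gives
$$\sum_if_i\le2+9\ln N\le10\ln N. \tag{9}$$

Every round of a transfer, except possibly its last, advances $\phi$ by $\lambda\alpha k/(2K)$ and leaves it below $\pi/2$. The number of $j$-new UEs selected during a transfer is therefore at most
$$\frac{\pi K}{\alpha\lambda}+K=\Big(\frac{4\pi f}{\alpha\theta}+1\Big)K\le\frac{14Kf}{\alpha\theta},$$
where we used $f\ge2\theta$. While the reservoir exists, $j$-new UEs are selected only during transfers or in its exit round. By (4) and (9), their total number is at most $\frac{140}{600}N+K<N/4$. Frame $j$ itself selects at most $KB\le N/4$ UEs. This proves the first claim.

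By (9) and $f_i\ge2\theta$, we have $r\le5\ln N/\theta\le M/120$. Thus a reservoir opens at most $2r+1\le B$ coordinates. At most $\lceil T/B\rceil$ reservoirs act, so the total is at most $1+B\lceil T/B\rceil\le T+M$. ∎

**Lemma 2.** *The final losses satisfy Assumptions 1–3 with $\omega^*=0$ and $\mu=\ell/2$, and have the form stated in Theorem 1. Running the rule on them reproduces the simulation.*

*Proof.* A delivered coordinate is opened and delivered within one frame. Hence no coordinate of reservoir $j$ was opened before frame $j$. That reservoir gives terms only to $j$-new UEs, which yields the following property.

(P) When a term is added to $L_n$, none of its coordinates was open during any completed round in which UE $n$ took part.

The term and its gradient therefore vanish at all earlier evaluation points of $L_n$. By induction on the rounds, the rule receives the same information on the final losses and makes the same choices.

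Next, the directions of the terms of $L_n$ have disjoint supports:

- Hinges received in the same round come from different reservoirs.
- UE $n$ takes part in every round in which it receives a hinge. By (P), all terms received after that round avoid the coordinates of this hinge.
- Once a reservoir is closed, its coordinates appear in no further terms.

The directions are thus orthonormal. It follows that $L_n=\frac\ell2\operatorname{dist}(\cdot,\mathcal C_n)^2$, where $\mathcal C_n$ is the polyhedral cone on which $L_n$ vanishes. This function is convex, $\ell$-smooth and minimized at 0.

By Lemma 1, the square of every coordinate is given to at least $N/2$ UEs. Hence $L(x)-\frac\ell4\|x\|^2$ is convex. ∎

**Lemma 3.** *Consider the execution of round $t$.*

*(a) If $v\in\mathcal C$, no gradient step decreases $\langle x,v\rangle$. In particular, $\langle\omega_{t+1},v\rangle\ge\langle\omega_t,v\rangle$.*

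*(b) Suppose that $u_\phi,e\in\mathcal C$ and that $k$ selected UEs hold the hinge $a_\phi$. If $G\ge0$ and*
$$\langle\omega_t,u_\phi\rangle\ge V,\qquad\langle\omega_t,e\rangle\ge V\sin\phi-G,$$
*then $\langle\omega_{t+1},e\rangle\ge V\sin\phi-(1-\alpha k/K)G$.*

*Proof.* (a) A hinge $a$ contributes $-\ell\langle a,x\rangle_+\langle a,v\rangle\ge0$ to $\langle-\nabla L_n(x),v\rangle$. A square contributes zero.

(b) Put $g(x)=V\sin\phi-\langle x,e\rangle$. By (a), no step increases $g$, and every point $x$ of the round satisfies $\langle x,u_\phi\rangle\ge V$. Since $e=u_\phi\sin\phi-a_\phi\cos\phi$,
$$\langle a_\phi,x\rangle\cos\phi=\langle x,u_\phi\rangle\sin\phi-\langle x,e\rangle\ge g(x).$$
A step on a loss containing the hinge $a_\phi$ therefore increases $\langle x,e\rangle$ by at least
$$\eta\ell\langle a_\phi,x\rangle_+\cos\phi\ge\eta\ell\,g(x)_+.$$
Such a step multiplies $g_+$ by at most $1-\eta\ell$. Hence $g(y_n)\le(1-\alpha)G$ for the $k$ holders, and $g(y_n)\le G$ for the other selected UEs. Since $g$ is affine, (2) gives the claim. ∎

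**Lemma 4.** *Between rounds, the following vectors are certificates: the vector $p$ of each reservoir with no running transfer, the vectors $p''$ and $Vu_\phi$ of each running transfer, and the vectors delivered in the current frame.*

*Proof.* We use induction along the algorithm. Terms added by a reservoir involve only its own coordinates, so they remove no vector supported elsewhere from $\mathcal C$. By Lemma 3(a), a certificate remains one as long as it stays in $\mathcal C$. It suffices to check each operation of a single reservoir.

*Start.* The coordinates $e',e$ appear in no term, and $\omega_t$ vanishes on them. By (8), $p'$ and $p''$ are certificates, and $u,e\in\mathcal C$.

*Membership in $\mathcal C$ during a transfer.* The hinges of the transfer are $a_\psi$ with $\psi\le\phi$. They satisfy
$$\langle a_\psi,p''\rangle=0,\qquad\langle a_\psi,e\rangle\le0,\qquad\langle a_\psi,u_\phi\rangle=\sin(\psi-\phi)\le0.$$
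All older terms vanish at $u$ and $e$, hence at their nonnegative combination $u_\phi$. Thus $p'',e,u_\phi\in\mathcal C$ throughout the transfer.

*Inner products during a transfer.* We show that the following holds at the start and after each round:
$$\langle\omega,u_\phi\rangle\ge V,\qquad\langle\omega,e\rangle\ge V(\sin\phi-\lambda\cos\phi). \tag{10}$$
It holds at the start, where $\phi=0$. Suppose that it holds before round $t$, and let $\phi',V'$ be the values after Step 2. Put
$$z=V(u_\phi+\lambda a_\phi)=V'u_{\phi'}+Ra_{\phi'},\qquad R=V(\sin\Delta+\lambda\cos\Delta).$$
By (10), $\omega_t-z$ has nonnegative inner products with $u_\phi$ and $e$. The same is then true for $u_{\phi'}$, which is a nonnegative combination of them. Therefore
$$\langle\omega_t,u_{\phi'}\rangle\ge V',\qquad\langle\omega_t,e\rangle\ge V'\sin\phi'-R\cos\phi'.$$
Let $\gamma=\alpha k/K$, and apply Lemma 3 with $G=R\cos\phi'$. This gives (10) after the round, provided that $(1-\gamma)R\le\lambda V'$. Since $\lambda\le1/8$ and $\Delta\le\gamma\lambda/2\le1/16$,
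$$\frac{\lambda V'-(1-\gamma)R}{V}\ge\gamma\lambda\cos\Delta-(1+\lambda^2)\sin\Delta\ge\gamma\lambda\Big(\cos\Delta-\frac{1+\lambda^2}2\Big)\ge0.$$
This proves (10), so $Vu_\phi$ is a certificate.

*Completion and abort.* Since $\Delta\le\lambda/2$, we have $\cos\Delta-\lambda\sin\Delta\ge1-\frac54\lambda\Delta$. The angles $\Delta$ sum to at most $\pi/2$, so
$$V^2\ge fW\Big(1-\frac{5\pi}8\lambda\Big)^2\ge fW(1-4\lambda)=(f-\theta)W.$$
At a completion, the delivered vector is thus a shortening of the certificate $Ve$. At an abort, $p''+Vu_\phi$ is a sum of orthogonal certificates of total mass at least $(1-\theta)W$. The rescaling only shortens it.

*Exit.* As above, $u_{\pi/4},e\in\mathcal C$. Apply Lemma 3(b) with $V=\sqrt{W/2}$ and $G=\sqrt W/2$. Since $k\ge1$ and $\alpha M\ge2$,
$$\langle\omega_{t+1},e\rangle\ge\frac{\alpha\sqrt W}{2K}\ge\frac{\sqrt W}N.$$
The delivered vector is therefore a certificate.

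*Closing and formation.* Closing adds no square on a delivered coordinate. Vectors delivered in one frame lie on distinct coordinates, so their sum is a certificate. ∎

**Lemma 5.** *At the end of frame $j$, the reservoirs have total mass at least $(1-\theta)^{4(j+1)}$.*

*Proof.* Put $\beta=(1-\theta)^2$. Give each reservoir the potential
$$\beta^{1+q}h(W),\qquad\text{where}\quad q=\log_2\frac1f,\quad h(W)=\frac{W^2}{W+W^\circ/N}.$$
We have $h(0)=0$, $0\le h'\le1$ and $h((1-\theta)W)\ge\beta h(W)$. Let $\Psi$ be the sum of all potentials, plus the delivered mass that has not yet formed a reservoir.

A completion does not decrease $\Psi$, because
$$\beta^{1+q}h(W)\le\beta^qh((1-\theta)W)\le\beta^qh((1-f)W)+(f-\theta)W.$$
The right side is the new potential plus the delivered mass. This also covers $f=1$.

An exit does not decrease $\Psi$. Indeed, $W\le W^\circ/N^3$ gives $h(W)\le NW^2/W^\circ\le W/N^2$, which is the delivered mass.

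The only other changes occur at the end of a frame. An abort increases $q$ by at most one, so it multiplies the potential by at least $\beta^2$. Delivered mass $Y$ becomes a reservoir of potential $\beta Y/(1+1/N)\ge\beta^2Y$, since $1/N\le\theta$.

Each frame thus multiplies $\Psi$ by at least $\beta^2$, and initially $\Psi\ge\beta^2$. Finally, the potential of a reservoir is at most its mass. ∎

*Proof of Theorem 1.* By Lemmas 1 and 2, the task is valid and the simulated run is the true run. At the end of a frame, no transfer is running, and the reservoirs hold certificates with disjoint supports. Lemmas 4 and 5 give
$$\|\omega_{jB}\|^2\ge(1-\theta)^{4(j+1)}.$$
A gradient step of size at most $1/\ell$ moves a point toward its projection onto $\mathcal C_n$, without passing it, and so does not increase its norm. By (2), $\|\omega_t\|$ is nonincreasing. Taking $j=\lceil t/B\rceil$ and using $\theta<1/8$ and $B\ge M/5$,
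$$\|\omega_t\|^2\ge(1-\theta)^{8+4t/B}\ge\Big(\frac78\Big)^8\exp\Big(-\frac87\theta\cdot\frac{20t}M\Big).$$
Now (7) follows from (4), $(7/8)^8>1/3$ and $\|\omega_0\|=1$. ∎

## APPENDIX B

We prove Theorem 2. Take $\omega^*=0$ and $L_n(0)=0$. For $g=\nabla L_n(x)$, the standard inequalities for smooth convex functions [15, Theorem 2.1.5] give
$$\langle g,x\rangle\ge L_n(x)+\frac{\|g\|^2}{2\ell},\qquad\|g\|^2\le2\ell L_n(x),\qquad L_n(x-\eta g)\le L_n(x)-\frac\eta2\|g\|^2. \tag{11}$$
By the first inequality, a step lowers $\|x\|^2$ by at least $2\eta L_n(x)$. By the second, $r_n=\sqrt{2L_n/\ell}$ is 1-Lipschitz. Assumption 2 gives
$$\frac1N\sum_nr_n(x)^2\ge\frac{\|x\|^2}\kappa. \tag{12}$$

For a federated training UE with iterates $x_0=\omega_t,\dots,x_\tau=y_n$, put $D_n=2\eta\sum_{i<\tau}L_n(x_i)$. Let $E_t=\|\omega_t\|^2-\|\omega_{t+1}\|^2$. Expanding the average (2) gives
$$E_t\ge\frac1K\sum_{n\text{ federated}}\big(\|y_n-\omega_{t+1}\|^2+D_n\big), \tag{13}$$
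because the split training UEs contribute nonnegative amounts.

**Lemma 6.** *We have $D_n\ge\frac\alpha2r_n(\omega_t)^2$ and $\|y_n-\omega_t\|^2\le2\ln(1+s)D_n$.*

*Proof.* Write $g_i=\nabla L_n(x_i)$. Since $\|g_i\|\le\ell r_n(x_i)$, we have $r_n(x_{i+1})\ge(1-\eta\ell)r_n(x_i)$. Hence
$$D_n\ge\eta\ell\sum_{i<\tau}(1-\eta\ell)^{2i}r_n(\omega_t)^2\ge\frac\alpha2r_n(\omega_t)^2.$$
By (11), $L_n(x_i)$ is at least $\|g_i\|^2/(2\ell)$ and also at least $\frac\eta2\sum_{j=i}^{\tau-1}\|g_j\|^2$. Adding these bounds and summing over $i$ gives
$$2D_n\ge\eta^2\sum_{i<\tau}\Big(i+1+\frac1{\eta\ell}\Big)\|g_i\|^2.$$
The second claim follows from the Cauchy–Schwarz inequality and $\sum_{i=1}^\tau(i+1/(\eta\ell))^{-1}\le\ln(1+s)$. ∎

*Proof of (a).* By (12), (13), Lemma 6 and $K_F\ge K/2$, the conditional expectation of $E_t$ is at least $\alpha\|\omega_t\|^2/(4\kappa)$. ∎

*Proof of (b).* We first show that $\|\omega_{t+1}-\omega_t\|^2\le4\chi E_t$. For $K_S=0$, this follows from convexity, Lemma 6 and (13). Otherwise, average
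$$\|\omega_{t+1}-\omega_t\|^2\le2\|\omega_{t+1}-y_n\|^2+2\|y_n-\omega_t\|^2$$
over the federated training UEs and use the same two bounds.

Consider a cycle starting at $\omega$, with total decrease $E=\sum_tE_t$. It has at most $2M$ rounds, so $\|\omega_t-\omega\|^2\le8\chi ME$ throughout. Evaluating each UE in the round in which it uses federated training gives
$$r_n(\omega)^2\le2r_n(\omega_t)^2+2\|\omega_t-\omega\|^2\le\frac{4D_n}\alpha+16\chi ME.$$
By (13), $\sum_nD_n\le KE$. Averaging over $n$ and using (12), we obtain
$$E\ge\frac{M\|\omega\|^2}{\kappa(4/\alpha+16\chi M^2)}.$$
Repeating this over cycles proves (b). ∎

*Proof of (c).* Here $r_n(x)=\operatorname{dist}(x,\mathcal C_n)\le\|x\|$, and the federated update of UE $n$ has norm $\alpha r_n(\omega_t)$. By (12) with $\kappa=2$, at least $N/3\ge K$ UEs satisfy $r_n(\omega_t)^2\ge\|\omega_t\|^2/4$. Hence every UE selected by BN2 does. Lemma 6 and (13) give $E_t\ge\alpha\|\omega_t\|^2/16$. ∎

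## REFERENCES

[1] X. Liu, Y. Deng, and T. Mahmoodi, "Wireless distributed learning: A new hybrid split and federated learning approach," *IEEE Trans. Wireless Commun.*, vol. 22, no. 4, 2023.

[2] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," in *Proc. AISTATS*, 2017.

[3] O. Gupta and R. Raskar, "Distributed learning of deep neural network over multiple agents," *J. Netw. Comput. Appl.*, vol. 116, 2018.

[4] M. M. Amiri, D. Gündüz, S. R. Kulkarni, and H. V. Poor, "Convergence of update aware device scheduling for federated learning at the wireless edge," *IEEE Trans. Wireless Commun.*, vol. 20, no. 6, 2021.

[5] Y. J. Cho, S. Gupta, G. Joshi, and O. Yağan, "Bandit-based communication-efficient client selection strategies for federated learning," arXiv:2012.08009, 2020.

[6] P. Han, C. Huang, G. Tian, M. Tang, and X. Liu, "Convergence analysis of split federated learning on heterogeneous data," in *Proc. NeurIPS*, 2024.

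[7] Y. Li and X. Lyu, "Sharp bounds for sequential federated learning on heterogeneous data," *J. Mach. Learn. Res.*, vol. 26, 2025.

[8] R. Sun and Y. Ye, "Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version," *Math. Program.*, vol. 185, 2021.

[9] P. Xiao, Z. Xiao, and R. Sun, "Understanding limitation of two symmetrized orders by worst-case complexity," arXiv:1910.04366, 2019.

[10] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," in *Proc. NeurIPS*, 2016.

[11] H. S. Hundal, "An alternating projection that does not converge in norm," *Nonlinear Anal.*, vol. 57, 2004.

[12] E. Kopecká and A. Paszkiewicz, "Strange products of projections," *Israel J. Math.*, vol. 219, 2017.

[13] L. G. Gubin, B. T. Polyak, and E. V. Raik, "The method of projections for finding the common point of convex sets," *USSR Comput. Math. Math. Phys.*, vol. 7, no. 6, 1967.

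[14] T. Strohmer and R. Vershynin, "A randomized Kaczmarz algorithm with exponential convergence," *J. Fourier Anal. Appl.*, vol. 15, 2009.

[15] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
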